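# A Short Proof of Exact Graph Recovery for Penalized Likelihood in Causal Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a directed acyclic graph from samples of an additive structural equation model with Gaussian noise. Zhang, Keret, Mazumder, Shojaie and Taeb (2025) showed that a likelihood estimator with group $\ell_0$ and ridge penalties finds the true graph with high probability, even when its optimization is stopped early. We give a short proof of this theorem under the same hypotheses. The only probabilistic tool is the scalar Bernstein inequality, applied to products of basis functions and noise variables. The rest is a deterministic comparison between an incorrect fit and the fit obtained by repairing its incorrect nodes. The argument also shows that any optimality gap below half the penalty for one edge suffices for recovery.

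## 1 Introduction

A causal graph records which variables act directly on which others. Observational data usually determine it only up to an equivalence class. Causal additive models are an important exception: when each variable is a sum of smooth nonlinear functions of its parents and independent Gaussian noise, the distribution determines the directed acyclic graph (DAG) (Peters et al., 2014).

Likelihood methods can exploit this identifiability. Bühlmann et al. (2014) prove that maximum likelihood recovers a causal ordering when incorrect orderings are separated from correct ones in population likelihood. Van de Geer (2014) develops that theory through uniform convergence of empirical norms. For linear models, van de Geer and Bühlmann (2013) analyze the $\ell_0$-penalized likelihood, while Küçükyavuz et al. (2023) and Xu et al. (2025) give guarantees for integer programs that are stopped early.

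Zhang et al. (2025), henceforth ZKMST, bring these developments together. Their main statistical result, Theorem 4, gives exact recovery of the DAG in a causal additive model, for both optimal and early-stopped solutions. Their proof is the only one we know. It uses five high-probability events, whose analysis involves bracketing entropy, a maximal inequality, McDiarmid's inequality, bounds on Gaussian projections and the matrix Chernoff inequality. It then combines an ordering theorem, a second-order analysis of the estimated variances, and a comparison of three regions of the parameter space.

### 1.1 Our contributions

We prove the same theorem from one event and one deterministic lemma. Two observations make this possible.

First, we bound empirical inner products one pair at a time, allowing the $r$-th basis function an extra factor $r^{1/(4\eta)}$, where $\eta$ is the smoothness index. These weights grow fast enough for a union bound over the whole infinite basis. They also grow slowly enough to give the rate needed for edge selection. A single event therefore controls both the ordering and the edges.

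Second, we compare each residual sum of squares with the *empirical* noise variance, and do so only at the incorrect nodes. No convergence analysis of the estimated variances is then needed, nor any case distinction by the number of edges.

The ingredients have precedents. Controlling squared loss on an $\ell_1$ ball by entrywise deviations is the method of Greenshtein and Ritov (2004). Weighted union bounds are standard in model selection (Barron et al., 1999), and splitting a series into a head and a tail is standard in nonparametric estimation. Our treatment of incorrect orderings is the separation argument of Bühlmann et al. (2014), also used by ZKMST. Nodewise score comparisons appear in Chickering (2002), Aragam et al. (2015) and Chang et al. (2024), and Wahl (2014) selects additive components by comparing norms of projections. What we add is the choice of weights and the resulting short argument.

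Section 2 defines the model and the estimator, Section 3 states the theorem, and Section 4 discusses its scope. Appendices A and B contain the entire proof. Appendix C, which the proof does not use, shows that the coefficient bound imposed by ZKMST cannot be removed from the estimator.

### 1.2 Notation

Let $[p]=\{1,\dots,p\}$, with $p\ge2$. We write $P$ for expectation and $P_n$ for the average over $n$ independent observations, and put $\|F\|^2=PF^2$ and $\|F\|_n^2=P_nF^2$. Expectations of fitted functions are taken with their coefficients held fixed. The model, including $p$, may depend on $n$, but the constants in the assumptions may not. The symbols $\lesssim$, $O$ and $o$, and the phrase "for large $n$", are uniform over nodes, fits and samples in the event under consideration.

## 2 Problem setup

### 2.1 Model

Let $\mathcal G^\star=([p],E^\star)$ be a DAG with $s^\star$ edges and parent sets $\mathrm{pa}(j)$. The observations follow

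$$
X_j=f_j^\star+\epsilon_j,\qquad f_j^\star=\sum_{k\in\mathrm{pa}(j)}f^\star_{kj}(X_k),\qquad \epsilon_j\sim\mathcal N(0,\sigma_j^{\star2}),
\tag{1}
$$

with independent noise variables and centered components $f^\star_{kj}(X_k)$. We set $f^\star_{kj}=0$ for $k\notin\mathrm{pa}(j)$. A fixed set $E^\circ$ of candidate edges, the super-structure, is given. The candidate parents of $j$ are $S_j=\{k:(k,j)\in E^\circ\}$.

### 2.2 The function class

For $k\ne j$, fix basis functions $b_{rkj}$, $r\ge1$. Given constants $C>0$ and $\eta>1$, let

$$
\mathcal F_{kj}=\Big\{\sum_{r\ge1}\beta_{rkj}b_{rkj}:\ \sum_{r\ge1}r^\eta|\beta_{rkj}|\le C\Big\}.
\tag{2}
$$

Estimation uses the subclass $\mathcal F_{kj,n}$ in which $\beta_{rkj}=0$ for $r>R_n$, where $R_n\to\infty$.

These are the classes of ZKMST's Assumption 3 and Appendix D.1. Their displayed integer program does not repeat the bound in (2), but their Section 2.3 and their proof (Appendix G.1) both require the fitted functions to lie in $\mathcal F_{kj,n}$. We make the same requirement. Appendix C shows that the theorem would be false without it.

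### 2.3 The penalized maximum likelihood estimator

A *fit* $\theta$ assigns to each node a set $g_j\subseteq S_j$ and a regression function

$$
f_j=\mu_j+\sum_{k\in g_j}f_{kj}(X_k),\qquad f_{kj}\in\mathcal F_{kj,n}.
$$

The intercept $\mu_j$ is any real number, except that $\mu_j=0$ when $g_j=\varnothing$. (The proof is unchanged if all intercepts are free, or all are zero.) We set $f_{kj}=0$ for $k\notin g_j$ and collect the basis coefficients at node $j$ in a vector $\beta_j$.

A fit is *feasible* if the $g_j$ are the parent sets of a DAG with at most $s_n$ edges. Its estimated graph $\mathcal G(\theta)$ consists of the edges $(k,j)$ with $f_{kj}\neq0$. After the noise variances are optimized out, the penalized likelihood criterion is

$$
L(\theta)=\sum_{j=1}^p\Big[\log\big(\|X_j-f_j\|_n^2+\gamma_n\|\beta_j\|_2^2\big)+\lambda_n^2|g_j|\Big].
\tag{3}
$$

The estimator $\widehat\theta$ minimizes $L$ over feasible fits. An early-stopped estimator $\widehat\theta^{\rm early}$ is any feasible fit with $L(\widehat\theta^{\rm early})\le L(\widehat\theta)+\tau^{\rm early}$.

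## 3 Statistical Guarantees

### 3.1 Setup and assumptions

For $S\subseteq S_j$, define the residual variance

$$
\nu_j(S)=\inf_{f_{kj}\in\mathcal F_{kj}}\Big\|X_j-\sum_{k\in S}f_{kj}(X_k)\Big\|^2.
$$

An ordering of the nodes is consistent with a DAG if every edge points forward. Let $\Pi^\star$ be the set of orderings consistent with $\mathcal G^\star$, and let $S_j(\pi)$ contain the members of $S_j$ that precede $j$ in $\pi$. The separation of incorrect orderings is

$$
\xi_p=\min_{\pi\notin\Pi^\star}\frac1p\sum_{j=1}^p\log\frac{\nu_j(S_j(\pi))}{\sigma_j^{\star2}},
\tag{4}
$$

with $\xi_p=\infty$ if every ordering is correct. The following assumptions are those of ZKMST, with the same numbering.

**Assumption 1 (sparse super-structure).** $E^\star\subseteq E^\circ$, and $|S_j|\le K$ for all $j$ and a constant $K\ge1$.

**Assumption 2 (edge budget).** $s^\star\le s_n$.

**Assumption 3 (function class).** Each $f^\star_{kj}$ belongs to $\mathcal F_{kj}$, with coefficients $\beta^\star_{rkj}$. For a constant $\upsilon\in(0,1]$,

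$$
|b_{rkj}|\le1,\qquad P\,b_{rkj}(X_k)=0,\qquad P\,[b_{rkj}(X_k)b_{r'kj}(X_k)]=\upsilon\,\mathbf 1\{r=r'\}.
$$

**Assumption 4 (variances).** For positive constants $\overline\sigma$ and $\underline c$, we have $\sigma_j^{\star2}\le\overline\sigma^2$ and $\nu_j(S)\ge\underline c$ for all $j$ and $S\subseteq S_j$.

**Assumption 5 (compatibility).** For a constant $\phi>0$, all $j$, all real $t_k$ and all $f_{kj}\in\mathcal F_{kj}$,

$$
\Big\|\sum_kt_kf_{kj}(X_k)\Big\|^2\ge\phi^2\sum_kt_k^2\|f_{kj}(X_k)\|^2.
$$

**Assumption 6 (separation).** $\xi_p>0$ and $p\sqrt{\log p/n}+s_nR_n^{-2\eta}=o(p\xi_p)$.

**Assumption 7 (basis size).** $R_n\lesssim\sqrt{n/\log p}$.

**Assumption 8 (beta-min).** Every $(k,j)\in E^\star$ satisfies $\sum_{r\le R_n}|\beta^\star_{rkj}|^2\ge c_\beta\delta_{n,p}$, where $c_\beta>0$ is a constant, $\delta_{n,p}>0$, and

$$
(p+s_nR_n)\log p/n+s_nR_n^{-2\eta}=o(\delta_{n,p}).
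$$

ZKMST also assume that the functions are three times differentiable and that the true edge functions are nonlinear. These conditions ensure $\xi_p>0$, and we have no further use for them.

### 3.2 Graph recovery results

Put $c_0=\min\{1,\phi^2\upsilon\}$ and fix $V>8K^2C^2+2\overline\sigma^2$. The restriction on $c_u$ below is the one in Appendix I of ZKMST.

**Theorem 1.** *Let Assumptions 1–8 hold, and let $s_n\delta_{n,p}=o(p\xi_p)$. Choose $0<\gamma_n=o(\delta_{n,p}/s_n)$ and $\lambda_n^2\in[c_l\delta_{n,p},c_u\delta_{n,p}]$, where $0<c_l<c_u<c_0c_\beta/(4V)$. For large $n$, with probability at least $1-1/p$,*

$$
L(\theta)\ge L(\widehat\theta)+\lambda_n^2/2\quad\text{for every feasible }\theta\text{ with }\mathcal G(\theta)\ne\mathcal G^\star.
\tag{5}
$$

*On this event:*

1. *$\mathcal G(\widehat\theta)=\mathcal G^\star$.*
2. *$\mathcal G(\widehat\theta^{\rm early})=\mathcal G^\star$ whenever $\tau^{\rm early}<\lambda_n^2/2$. In particular, this holds for large $n$ if $\tau^{\rm early}=o(p\xi_p\wedge\delta_{n,p})$.*

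This contains Theorem 4 of ZKMST, which has probability $1-6/p$ and the asymptotic condition on $\tau^{\rm early}$. The proof is in Appendix B.

We may assume $s_n\ge1$, since otherwise the true graph and every feasible graph are empty. Write

$$
\kappa=\sqrt{\log p/n},\qquad \rho=R_n\kappa^2+R_n^{-2\eta}.
$$

The growth conditions enter the proof only through

$$
\kappa^2\le\rho\to0,\qquad \rho+\gamma_n=o(\lambda_n^2),\qquad (p\wedge s_n)\kappa+s_n\lambda_n^2=o(p\xi_p).
\tag{6}
$$

The first relation follows from Assumption 7 and $R_n\to\infty$. The second follows from Assumption 8 and the choice of tuning parameters. The third follows from Assumption 6 and $s_n\delta_{n,p}=o(p\xi_p)$.

## 4 Discussion

Because only (6) is used, it can replace the growth conditions of Theorem 1. In particular, $\delta_{n,p}$ need only dominate the error $\rho$ of a single regression, without the factor $s_n$ or the term $p\log p/n$. Gaussianity is used only for a tail bound. Once separation is assumed, the proof therefore also covers independent, centered, uniformly sub-Gaussian noise.

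Like the original proof, ours needs a bounded basis and a bounded number of candidate parents. We have not examined whether it extends to the models with interactions that ZKMST also formulate.

## Appendix A. Preliminary results

### A.1 An event that holds with high probability

The one external result we use is Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3, applied after centering). If $P\exp(|W|/\zeta)\le2$, then for some $c>0$ depending only on $\zeta$,

$$
\mathbb P\big(|(P_n-P)W|>t\big)\le2\exp\{-cn\min(t^2,t)\},\qquad t>0.
\tag{7}
$$

Set $\alpha=1/(4\eta)$. For each node $j$, let $\mathcal D_j$ be the family consisting of $1$, $\epsilon_j$, and $b_{rkj}(X_k)$ for $k\in S_j$ and $r\ge1$. Give its members the weights

$$
w(1)=w(\epsilon_j)=1,\qquad w(b_{rkj}(X_k))=r^\alpha.
$$

**Lemma 2.** *There is a constant $A$ such that, whenever $\kappa\le1$, the event*

$$
\mathcal T=\big\{|(P_n-P)(uv)|\le A\kappa\,w(u)w(v)\ \text{ for all }j\in[p]\text{ and }u,v\in\mathcal D_j\big\}
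$$

*has probability at least $1-1/p$.*

*Proof.* Since $|uv|\le1+\epsilon_j^2$, inequality (7) applies to all these products with a common $c$. Take $A\ge1$ large enough that $D:=cA/2-1>0$. As the weights are at least one, $t=A\kappa\,w(u)w(v)$ satisfies

$$
cn\min(t^2,t)\ge cA\,w(u)w(v)\log p\ge(1+D)\big(w(u)+w(v)\big)\log p.
$$

Moreover, $p^{-(1+D)w(u)}\le p^{-1}2^{-Dw(u)}$. A union bound gives

$$
\mathbb P(\mathcal T^c)\le2\sum_{j=1}^p\Big(\sum_{u\in\mathcal D_j}p^{-(1+D)w(u)}\Big)^2\le\frac2p\Big((K+2)\sum_{r\ge1}2^{-Dr^\alpha}\Big)^2.
$$

The last series converges and tends to zero as $D\to\infty$, so a large constant $A$ suffices. $\square$

For an expansion $F=\sum_{u\in\mathcal D_j}a_uu$, put $N(F)=\sum_u|a_u|w(u)$. Multiplying out two such expansions shows that, on $\mathcal T$,

$$
|(P_n-P)(FG)|\le A\kappa\,N(F)N(G)
\tag{8}
$$

whenever $N(F)$ and $N(G)$ are finite. Sums and expectations may be interchanged because $|uv|\le1+\epsilon_j^2$.

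### A.2 A lemma for the main result

Fix $j$ and let $f=\mu+\sum_{k\in S_j}f_{kj}(X_k)$, with $\mu\in\mathbb R$ and $f_{kj}\in\mathcal F_{kj}$. Then $X_j-f=\epsilon_j+h$, where

$$
h=f_j^\star-f=-\mu+\sum_{k\in S_j}\sum_{r\ge1}a_{rk}b_{rkj}(X_k),\qquad a_{rk}=\beta^\star_{rkj}-\beta_{rkj}.
$$

By (2), $\sum_rr^\eta|a_{rk}|\le2C$ for each $k$. Hence

$$
|\mu|\le N(h)\le|\mu|+2KC,\qquad \|h\|^2\ge\mu^2+c_0\sum_{k,r}a_{rk}^2.
\tag{9}
$$

The bounds on $N(h)$ use $\alpha<\eta$. The bound on $\|h\|^2$ follows from Assumption 3 and from Assumption 5 applied to $(f^\star_{kj}-f_{kj})/2\in\mathcal F_{kj}$.

**Lemma 3.** *There is a constant $B$ such that, for large $n$, the following hold on $\mathcal T$ for all $j$ and all such $f$.*

*(a) $\big|\log\|X_j-f\|_n^2-\log\|X_j-f\|^2\big|\le B\kappa$.*

*(b) If $f$ depends only on non-descendants of $j$ in $\mathcal G^\star$, then*

$$
\Big|\|X_j-f\|_n^2-\|\epsilon_j\|_n^2-\|h\|^2\Big|\le\tfrac12\|h\|^2+B\rho.
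$$

*Proof.* (a) All terms of $X_j-f$ other than the intercept are centered, so Assumption 4 gives $\|X_j-f\|^2\ge\mu^2+\underline c$. By (8) and (9),

$$
\big|(P_n-P)(\epsilon_j+h)^2\big|\le A\kappa(1+|\mu|+2KC)^2\lesssim\kappa\|X_j-f\|^2.
$$

The ratio of the two squared norms is thus $1+O(\kappa)$. Since $\kappa\to0$, taking logarithms proves (a).

(b) We first sharpen the bound on $N(h)$. Put $T=R_n^{2\eta/(2\eta+1)}$. Our choice $\alpha=1/(4\eta)$ gives

$$
\sum_{r\le T}r^{2\alpha}\le T^{1+2\alpha}=R_n,\qquad T^{\alpha-\eta}=R_n^{1/2-\eta}.
$$

Use Cauchy–Schwarz for $r\le T$, and $r^\alpha\le T^{\alpha-\eta}r^\eta$ for $r>T$, to obtain

$$
\sum_{r\ge1}r^\alpha|a_{rk}|\le\sqrt{R_n}\,\Big[\Big(\sum_ra_{rk}^2\Big)^{1/2}+2CR_n^{-\eta}\Big].
$$

Sum over the at most $K$ values of $k$, add $|\mu|$, and apply (9). This yields

$$
\kappa N(h)\lesssim\kappa\sqrt{R_n}\,\big(\|h\|+R_n^{-\eta}\big)\le\sqrt\rho\,\|h\|+\rho.
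\tag{10}
$$

Under the hypothesis of (b), $h$ is independent of $\epsilon_j$. The quantity to be bounded therefore equals $|(P_n-P)[h(h+2\epsilon_j)]|$. By (9), $N(h)^2\le\mu^2+4KC\,N(h)$ and $\mu^2\le\|h\|^2$. So (8) and (10) bound this quantity by

$$
A\kappa\,N(h)\big(N(h)+2\big)\lesssim\kappa\|h\|^2+\sqrt\rho\,\|h\|+\rho.
$$

The claim follows from $\kappa\to0$ and $\sqrt\rho\,\|h\|\le t\|h\|^2+\rho/(4t)$, with $t>0$ a small constant. $\square$

## Appendix B. Proof of Theorem 1

*Proof.* Parts 1 and 2 follow immediately from (5), which we prove on $\mathcal T$ for large $n$.

Put $e_j=\|\epsilon_j\|_n^2$. Note that $\sigma_j^{\star2}\ge\nu_j(\mathrm{pa}(j))\ge\underline c$. Lemma 3(a) with $f=f_j^\star$ then gives

$$
|\log e_j-\log\sigma_j^{\star2}|\le B\kappa,\qquad \underline c/2\le e_j\le2\overline\sigma^2.
\tag{11}
$$

Let $\theta$ be feasible with $\mathcal G(\theta)\ne\mathcal G^\star$. Count its missed and false parents at node $j$ by

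$$
m_j=|\{k\in\mathrm{pa}(j):f_{kj}=0\}|,\qquad q_j=|g_j\setminus\mathrm{pa}(j)|.
$$

The set $J=\{j:m_j+q_j\ge1\}$ of incorrect nodes is nonempty, and $|J|\le p\wedge2s_n$. For $j\notin J$ we have $g_j=\mathrm{pa}(j)$.

***Step I: repairing the incorrect nodes.*** Let $\theta'$ agree with $\theta$ outside $J$. At each $j\in J$, give it the parent set $\mathrm{pa}(j)$, a zero intercept, and the true functions truncated after $R_n$ terms. All its parent sets are the true ones, so $\theta'$ is feasible by Assumptions 1–3.

For $j\in J$, the bound in (2) gives $\|f_j^\star-f_j'\|\le KCR_n^{-\eta}$ and $\|\beta_j'\|_2^2\le KC^2$. By Lemma 3(b), (11) and (6),

$$
\log\big(\|X_j-f'_j\|_n^2+\gamma_n\|\beta_j'\|_2^2\big)\le\log e_j+O(\rho+\gamma_n)\le\log e_j+\lambda_n^2/4.
$$

In $L(\theta)-L(\theta')$, the nodes outside $J$ cancel. At the remaining nodes, drop the nonnegative ridge term of $\theta$ and use $|g_j|-|\mathrm{pa}(j)|\ge q_j-m_j$. Since $L(\widehat\theta)\le L(\theta')$, we obtain

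$$
L(\theta)-L(\widehat\theta)\ge\sum_{j\in J}\Big[\log\frac{\|X_j-f_j\|_n^2}{e_j}+\lambda_n^2\Big(q_j-m_j-\frac14\Big)\Big].
\tag{12}
$$

Choose any ordering $\pi$ consistent with the DAG whose parent sets are the $g_j$, so that $g_j\subseteq S_j(\pi)$ for all $j$. We show that the right side of (12) is at least $\lambda_n^2/2$, whether or not $\pi$ is correct.

***Step II: an incorrect ordering.*** Suppose $\pi\notin\Pi^\star$. An intercept can only increase the population norm of a centered residual, so $\|X_j-f_j\|^2\ge\nu_j(S_j(\pi))$. For $j\notin J$ we have $\mathrm{pa}(j)\subseteq S_j(\pi)$, and hence $\nu_j(S_j(\pi))\le\sigma_j^{\star2}$. Omitting these nodes from the sum in (4) therefore cannot decrease it. By Lemma 3(a) and (11),

$$
\sum_{j\in J}\log\frac{\|X_j-f_j\|_n^2}{e_j}\ge\sum_{j\in J}\log\frac{\nu_j(S_j(\pi))}{\sigma_j^{\star2}}-2B\kappa|J|\ge p\xi_p-2B\kappa|J|.
$$

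Since $\sum_jm_j\le s_n$ and $|J|\le p\wedge2s_n$, the right side of (12) is at least

$$
p\xi_p-4B(p\wedge s_n)\kappa-2s_n\lambda_n^2.
$$

By (6), this equals $(1-o(1))p\xi_p$ and exceeds $\lambda_n^2/2$.

***Step III: a correct ordering.*** Suppose $\pi\in\Pi^\star$, and fix $j\in J$. Every member of $g_j$ is a non-descendant of $j$ in $\mathcal G^\star$, so Lemma 3(b) applies.

Put $x_j=c_0c_\beta\delta_{n,p}m_j/2$. Keeping only the missed parents in (9) and using Assumption 8 gives $\|f_j^\star-f_j\|^2\ge2x_j$. Thus

$$
\|X_j-f_j\|_n^2\ge y_j:=e_j+x_j-B\rho.
$$

If $m_j\ge1$, Assumption 8 and (2) imply $c_\beta\delta_{n,p}\le C^2$. So $0\le x_j\le KC^2/2$ in all cases, and (11) and $\rho\to0$ give $\underline c/4\le y_j\le V$. By the inequality $\log z\ge1-1/z$ and the restriction on $c_u$,

$$
\log\frac{\|X_j-f_j\|_n^2}{e_j}\ge\frac{x_j-B\rho}{y_j}\ge\frac{x_j}{V}-\frac{4B\rho}{\underline c}\ge2\lambda_n^2m_j-\frac{4B\rho}{\underline c}.
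$$

As $\rho=o(\lambda_n^2)$, each summand in (12) is at least $\lambda_n^2(m_j+q_j-1/2)\ge\lambda_n^2/2$. The set $J$ is nonempty, so (5) follows. $\square$

## Appendix C. Discussion of the coefficient bound

The separation $\xi_p$ measures the fit of incorrect orderings within the classes (2). It gives no protection against functions outside them.

**Proposition 4.** *Let $\widetilde\theta$ minimize (3) with the bound in (2) removed from the fitted coefficients, all other definitions being unchanged. There is a sequence of models with $p=7$, smooth bases and smooth nonlinear edge functions that satisfies the hypotheses of Theorem 1, but for which $\mathbb P(\mathcal G(\widetilde\theta)=\mathcal G^\star)\to0$.*

*Proof.* We construct a model for each large integer $M$. Order symbols refer to $M\to\infty$.

*The model.* Let $a=M^{-6}$. Choose a smooth odd function $\psi$ with $\psi(x)=x$ on $[-M,M]$ and $|\psi(x)|\le\min(|x|,2M)$. With standard normal noise, set

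$$
X_2=a\psi(X_1)+\epsilon_2,\qquad X_3=a\psi(X_2)-a^2\psi(X_1)+\epsilon_3,
$$

and $X_j=\epsilon_j$ otherwise. Take $E^\circ=E^\star\cup\{(3,2)\}$, $K=2$, $s_n=3$, $C=1$ and $\eta=2$. The vectors $X$ and $-X$ have the same law. Also $|X_k-\epsilon_k|\le4aM\to0$, so $t_k:=\|\psi(X_k)\|\to1$.

The density of $X$ is the standard normal density times $\exp\{O(aM(1+\|x\|_1))\}$, and integration gives the same form for its marginals. For $k\ne l$, the density ratio $p_{kl}/(p_kp_l)$ therefore differs from $1$ by $o(1)$ in $L_2(p_kp_l)$. By Cauchy–Schwarz, correlations between functions of distinct coordinates tend to zero uniformly. Assumptions 4 and 5 follow with $\underline c=\phi^2=1/2$.

*The bases.* Let $\Phi_k$ be the distribution function of $X_k$. The functions $v_r=\sqrt2\cos(2\pi r\Phi_k)$ are smooth, even, centered and orthonormal under the law of $X_k$. They are orthogonal to the odd function $\psi$. With $\bar v=M^{-2}\sum_{r\le M^2}v_r$, define

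$$
b_r=\frac16\Big(\frac{\psi}{Mt_k}+v_r-\bar v\Big)\quad(r\le M^2),\qquad b_r=\frac{v_r}6\quad(r>M^2).
$$

These functions are centered, bounded by $1$ and orthogonal, with $\upsilon=1/36$. Moreover, $\psi=(6t_k/M)\sum_{r\le M^2}b_r$. Use this basis for every edge leaving $k$, with one change: on $(3,2)$, interchange $b_r$ and $b_{T+r}$ for $r\le M^2$, where $T=M^{13}$. Each true edge function then has $\sum_rr^2|\beta_r^\star|=O(aM^5)=o(1)$ and $\sum_{r\le M^2}|\beta_r^\star|^2\ge a^4$.

*The separation.* The first $T$ basis functions on $(3,2)$ are even. So the odd part of every member of $\mathcal F_{32}$ is bounded by $T^{-2}=o(a^4)$. By symmetry, discarding the even parts of the regression functions cannot increase a population residual norm. Hence $\nu_2(S)\ge1-o(a^4)$ for every $S$, and $\nu_2(S)\ge1+a^2/2$ if $1\notin S$.

Every other node has $\nu_j(S)\ge1$, and compatibility gives $\nu_3(S)\ge1+a^4/3$ unless $S=\{1,2\}$. An incorrect ordering deprives node 2 or node 3 of a parent, so $p\xi_p\gtrsim a^4$. Choose $R_n=2T$, $\delta_{n,p}=\lambda_n^2=a^5$ and $\gamma_n=a^6$, with $c_l=1/2$, $c_u=1$ and any constant $c_\beta>4V/c_0$.

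*The failure of recovery.* Let $\theta_0$ have only the edges $1\to2\leftarrow3$, with

$$
f_2=a\psi(X_1)+\frac{a}{1+a^2}\,\psi(X_3).
$$

If $\psi$ were the identity, the residual variances at nodes 2 and 3 would be $(1+a^2)^{-1}$ and $1+a^2$, and all others would be $1$. Their logarithms would sum to zero. The actual residuals agree with these linear ones when $\max_j|\epsilon_j|\le M/2$, and both are $O(\|\epsilon\|_1)$. The variances therefore differ by $O(e^{-M})$.

Now fix a large $M$ and let $n\to\infty$. Then $L(\theta_0)$ converges in probability to $2a^5+O(e^{-M}+a^6)<3a^5$. On the other hand, every fit with graph $\mathcal G^\star$ has $L$ at least $3a^5$ plus the sum of the logarithms of the least squares residual variances on the true parents. These regressions are correctly specified and have fixed dimension, so that lower bound converges in probability to $3a^5$. The probability of recovery thus tends to zero.

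Finally, let $M=M_n\to\infty$ slowly enough that this conclusion persists and the terms involving $n$ in Assumptions 6–8 are negligible. All hypotheses of Theorem 1 then hold. $\square$
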